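# A root-exponential iteration threshold for infinite GMRES with sinusoidal parameter dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite GMRES approximates the solution of $A(\mu)x(\mu)=b$ for many $\mu$ from one Krylov subspace built at $\mu=0$. We determine its worst-case iteration count as $\mu\to+\infty$, in exact arithmetic, for the following class. The operator $A(\mu)$ is a polynomial in $\mu$ plus a multiple of $\sin\mu$, and the coefficients of $A(0)^{-1}A(\mu)-I$ have singular values $O(j^{-2/d})$, as for elliptic problems in $d$ dimensions. Unless $A(\mu)$ is extremely close to singular, $\exp\big((1+o(1))\sqrt{\pi d\mu/2}\big)$ iterations give any fixed accuracy, independently of the size of the system. The constant $\pi d/2$ is sharp. For the periodic, uniformly well-posed problem $(\Delta+\sin\mu)u=1$ on the unit interval or square, the relative error tends to one below this threshold. For the variable-coefficient Helmholtz equation with which the method was introduced, posed on any polygon, $\exp(\sqrt\mu/4)$ iterations leave the relative GMRES residual above a fixed negative power of $\mu$. The lower bounds are proved in infinite dimensions and carry over to finite element meshes that are sufficiently fine, depending on $\mu$.

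**Key words.** parameter-dependent linear systems, infinite GMRES, companion linearization, lower bounds, mesh independence, harmonic measure

## 1. Introduction

This paper concerns the cost of solving

$$A(\mu)x(\mu)=b \tag{1.1}$$

with the infinite GMRES method of Jarlebring and Correnty [5], when $\mu>0$ is far from the expansion point $0$. The unknown lies in a complex Hilbert space, such as $\mathbb C^n$ or $L^2(\Omega)$. Write

$$T(t):=A(0)^{-1}A(t)=\sum_{i\ge0}T_it^i,\qquad g:=A(0)^{-1}b,$$

and scale $b$ so that $\|g\|=1$. On sequences with finitely many nonzero blocks, define

$$\mathbf B(v_0,v_1,\dots):=\Big(-\sum_{i\ge 0} i!\,T_{i+1}v_i,\ \frac{v_0}{1},\ \frac{v_1}{2},\ \dots\Big),\qquad \mathbf c:=(-g,0,0,\dots).$$

Step $k$ of the method minimizes $\|\mathbf c-(\mu\mathbf B-I)v\|$ over $v\in\mathcal K_k:=\operatorname{span}\{\mathbf c,\dots,\mathbf B^{k-1}\mathbf c\}$. We denote the minimal residual by $r_k(\mu)$. The approximate solution $\tilde x_k(\mu)$ is the first block of the minimizer. The tensor variant in [5] computes the same iterates.

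The convergence bound in [5, Section 4] is

$$\|r_k(\mu)\|\le|\mu/t_{j+1}|^k\quad\text{for sufficiently large }k. \tag{1.2}$$

Here $t_1,t_2,\dots$ are the eigenvalues of the nonlinear eigenvalue problem for a Taylor truncation of $A$, ordered by modulus, and the first $j$ are treated as outliers. The bound does not say when convergence begins. Yet that decides how wide a parameter range one Krylov subspace can serve.

We answer this question for problems of the form

$$T(t)=I-\sin(t)K_0-\sum_{l=1}^m t^lK_l,\qquad \sigma_j(K_l)\le C_0\,j^{-2/d}\quad(0\le l\le m), \tag{1.3}$$

where $d>0$ and $\sigma_j$ is the $j$th singular value. The Helmholtz example in [5, Section 6] has this form with $d=2$ and $m=3$. Put $\vartheta(\mu):=\max\{1,\log\|T(\mu)^{-1}\|\}$. We prove three statements as $\mu\to\infty$.

1. For every problem (1.3), the residual and the error are at most $\varepsilon\in(0,1)$ after
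$$\big(\vartheta(\mu)+\log(1/\varepsilon)\big)\exp\Big((1+o(1))\sqrt{\pi d\mu/2}\Big)$$
iterations (Theorem 3.1).
2. For each $d$ there is one infinite-dimensional problem with $\vartheta\equiv1$ for which the constant $\pi d/2$ cannot be lowered. With any smaller constant, the relative error is at least $1-3/\mu$. For $d=1,2$ the problem is $(\Delta+\sin\mu)u=1$ on $(0,1)^d$ (Theorem 4.1).
3. For the Helmholtz equation of [5] on any polygon, $\|r_k(\mu)\|\ge\mu^{-C}$ for all $k\le e^{\sqrt\mu/4}$, with an absolute constant $C$ (Theorem 5.1).

The problems in the second statement have at least $e^{(d/2-o(1))\mu}$ eigenvalues in $|t|\le\mu$. All of them must be treated as outliers before (1.2) gives a factor below one. The outlier argument can thus be improved from exponential to root-exponential in $\mu$, and no further. On these problems, $k$ iterations reach parameters up to $(2+o(1))(\log k)^2/(\pi d)$.

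Later work on infinite GMRES includes inexact preconditioning with spectral convergence bounds [2] and weighted linearizations [6]. The closest lower bound is due to Gao and Jiang [4, Theorem 5.2]. It concerns the linearization with constant weights and explains why parameters outside the unit disc call for rescaling. We know of no earlier result that gives the growth of the iteration count in $\mu$.

Our upper bound cancels the poles of the solution with a determinant, an idea familiar from Nevanlinna's theory of superlinear convergence [7]. Our lower bounds use the exponential loss of accuracy in analytic continuation along a strip, quantified by Trefethen [9]. Here, however, the width of the strip is not given in advance.

The following heuristic explains the constant. There are about $e^{dy/2}$ eigenvalues per unit length below height $y$. Where a residual polynomial has size $e^M$, it can vanish at about $M$ of them. This clears a strip of half-width $h=(2/d)\log M$, along which $\log M$ decreases at rate $\pi/(2h)$. Hence $(\log M)^2$ decreases at rate $\pi d/2$, starting from about $(\log k)^2$.

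Section 2 expresses residuals through Laurent coefficients. Section 3 contains the upper bound and the main tool for the lower bounds, which is proved in Appendix A. Sections 4 and 5 treat the examples. Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $k$, $\mu$ or the length $L$ used below.

## 2. Companion linearization and residuals

Let $x(t)=T(t)^{-1}g=\sum_jx_jt^j$ near $0$. Let $\mathcal P_k$ be the space of polynomials in $1/t$ of degree at most $k$. For $P\in\mathcal P_k$, define $X$ and $N(P)$ by

$$P(t)x(t)=X(t)+O(t),\qquad X(t)=\sum_{i=0}^kX_it^{-i},\qquad N(P)^2:=\sum_{i=0}^k\frac{\|X_i\|^2}{i!^2}.$$

Since $x_0\ne0$, $N$ is a norm on $\mathcal P_k$. The next lemma uses the Toeplitz structure of the Krylov vectors, which appears for constant weights in [4, Section 3.1].

**Lemma 2.1.** *The vectors $v\in\mathcal K_k$ correspond one-to-one to the $P\in\mathcal P_k$ with $P(\mu)=1$, in such a way that*

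$$\|\mathbf c-(\mu\mathbf B-I)v\|=N(P),\qquad v_0=\sum_{i=1}^kX_i\mu^{-i}.$$

*Proof.* By induction, $T(t)x(t)=g$ gives $\mathbf B^j\mathbf c=-(x_j/0!,\,x_{j-1}/1!,\dots,x_0/j!,\,0,\dots)$. If $v=q(\mathbf B)\mathbf c$, its residual is $p(\mathbf B)\mathbf c$ with $p(z)=1-(\mu z-1)q(z)$. Put $P(t)=p(1/t)$. Block $i$ of the residual is then $-X_i/i!$, which proves the first formula.

For $i\ge1$ the same block equals $v_i-\mu v_{i-1}/i$. Multiply by $i!\mu^{-i}$, sum over $1\le i\le k$, and use $v_k=0$. ∎

**Lemma 2.2.** *Assume (1.3) and let $P\in\mathcal P_k$. The function $G(t):=T(t)X(t)-P(t)g$ is entire, and*

$$\|G(t)\|\le C(1+|t|)^{m+1}e^{|\operatorname{Im}t|}N(P). \tag{2.1}$$

*Moreover,*

$$|P(t)|+\|X(t)\|\le C\,(k+1)!\,N(P)\qquad(|t|\ge1), \tag{2.2}$$

$$\|T(\mu)\tilde x_k(\mu)-g\|\le C(1+\mu)^{m+1}\|r_k(\mu)\|. \tag{2.3}$$

*Proof.* Near $0$ we have $G=T(X-Px)=O(t)$. So $G$ is the part of the Laurent series of $TX$ with positive powers:

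$$G(t)=\sum_{i=0}^kt^{-i}\Big(T(t)-\sum_{l\le i}T_lt^l\Big)X_i .$$

On the segment $[0,t]$, every derivative of $T$ is bounded by $C(1+|t|)^me^{|\operatorname{Im}t|}$, with $C$ independent of the order. Taylor's theorem and $\sum_i\|X_i\|/(i+1)!\le2N(P)$ now give (2.1).

The bound on $X$ in (2.2) is immediate. The bound on $P$ follows on $|t|=1$ from $Pg=TX-G$, and for $|t|>1$ from the maximum principle. Finally, for the minimizing $P$ we have $T(\mu)\tilde x_k(\mu)-g=G(\mu)-T(\mu)X_0$, which gives (2.3). ∎

## 3. Convergence theory

### 3.1. An upper bound

**Theorem 3.1.** *Assume (1.3) and let $\gamma>\pi d/2$. There is an $L_0$, depending only on $\gamma,d,m,C_0$, with the following property. If $L\ge L_0$, $0<\mu\le L$, $T(\mu)$ is invertible and $k\ge\vartheta(\mu)e^{\sqrt{\gamma L}}$, then*

$$\|r_k(\mu)\|+\|\tilde x_k(\mu)-x(\mu)\|\le\exp\big(-k\,e^{-\sqrt{\gamma L}}\big).$$

*Proof.* Fix $q>d/2$ and $\gamma_1$ with $\pi q<\gamma_1<\min\{\gamma,2\pi q\}$. Put

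$$\xi_0=\sqrt{\gamma_1L},\qquad\eta_0=\frac{\gamma_1}{2q}\in\Big(\frac\pi2,\pi\Big),\qquad S=ke^{-\xi_0}.$$

By the assumption on $k$, the ratio $S/\vartheta(\mu)$ exceeds any fixed power of $L$ when $L$ is large.

*Step 1: a determinant.* Let $\nu=\lceil q\rceil$. For a compact operator $K$ with eigenvalues $\lambda_j$ and $\|K\|_q^q:=\sum_j\sigma_j(K)^q<\infty$, let

$$\det\nolimits_\nu(I-K)=\prod_j(1-\lambda_j)\exp\Big(\sum_{1\le l<\nu}\lambda_j^l/l\Big).$$

We use three standard facts [3, Section XI.9]. The determinant depends analytically on $K$. Weyl's inequality $\sum_j|\lambda_j|^q\le\|K\|_q^q$ holds. For invertible $I-K$, Carleman's inequality gives

$$|\det\nolimits_\nu(I-K)|\,\big(1+\|(I-K)^{-1}\|\big)\le\exp\big(C_q(1+\|K\|_q^q)\big).$$

Hence $D(t):=\det_\nu T(t)$ and $D(t)x(t)$ are entire, and

$$|D(t)|+\|D(t)x(t)\|\le\exp\big(C(1+|t|)^{mq}e^{q|\operatorname{Im}t|}\big). \tag{3.1}$$

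In the product for $D(\mu)$, a factor with $|\lambda_j|\le1/2$ has modulus at least $\exp(-2|\lambda_j|^q)$. Any other factor has modulus at least $\exp(-C\vartheta(\mu)|\lambda_j|^q)$, because $|1-\lambda_j|\ge e^{-\vartheta(\mu)}$. Therefore

$$|D(\mu)|\ge\exp\big(-C\vartheta(\mu)L^{mq}\big). \tag{3.2}$$

*Step 2: a contour.* Let $\Pi$ be the image of the rectangle

$$\{w=\xi+i\eta:\ |\xi|\le\xi_0+2,\ |\eta|\le\eta_0\}$$

under $t=L-w^2/\gamma_1$. Its boundary is a Jordan curve of length $O(L)$, contained in $|t|\le3L/2$ for large $L$. The interval $[0,L]$ lies in $\Pi$, at distance at least $1/\gamma_1$ from $\partial\Pi$. Define

$$\psi(t)=\cosh\sqrt{\gamma_1(L-t)}=\cosh w,\qquad F(t)=\Big(1-\frac{\psi(t)}{\psi(0)}\Big)^{-k}.$$

The function $\psi$ is entire. The only solutions of $\cosh w=\cosh\xi_0$ in the rectangle are $w=\pm\xi_0$. So the only singularity of $F$ in $\Pi$ is a pole of order $k$ at $0$. Also $F(\mu)\ge1$.

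On the horizontal sides of the rectangle,

$$|1-\psi/\psi(0)|\ge1+|\cos\eta_0|\,\frac{\cosh\xi}{\cosh\xi_0}.$$

On the vertical sides, $|\psi|\ge\sinh(\xi_0+2)\ge3\psi(0)$. Thus $\log|F|\le-c_1Se^{|\xi|}$ on $\partial\Pi$, for a constant $c_1>0$. Since $q|\operatorname{Im}t|=2q|\xi\eta|/\gamma_1\le|\xi|$, (3.1) gives

$$|F|\,(|D|+\|Dx\|)\le\exp\big(-(c_1S-CL^{mq})e^{|\xi|}\big)\le e^{-c_1S/2}=:\varepsilon\quad\text{on }\partial\Pi.$$

*Step 3: the polynomial.* Let $P\in\mathcal P_k$ be the principal part of $FD$ at $0$, and let $E=FD-P$. Then $E$ is the Cauchy integral of $FD$ over $\partial\Pi$, so $|E|\le CL\varepsilon$ on $[0,L]$. From $Px=FDx-Ex$ we obtain

$$X_j=\frac1{2\pi i}\oint_{\partial\Pi}F(t)D(t)x(t)\,t^{j-1}\,dt-\delta_{j0}E(0)g,\qquad\|X_j\|\le CL(3L/2)^j\varepsilon .$$

Consequently $N(P)\le CLe^{3L/2}\varepsilon$, while $|P(\mu)|\ge|D(\mu)|-CL\varepsilon$. Lemma 2.1 and (3.2) yield

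$$\|r_k(\mu)\|\le N(P)/|P(\mu)|\le e^{-c_1S/4}.$$

By (2.3), the error is at most $Ce^{\vartheta(\mu)}L^{m+1}\|r_k(\mu)\|$. For large $L$, the sum of residual and error is therefore at most $e^{-c_1S/5}\le\exp(-ke^{-\sqrt{\gamma L}})$. ∎

### 3.2. A growth bound for residual polynomials

We will repeatedly use the following form of the two-constants theorem [8, Section 4.3]. Let $u$ be subharmonic near a closed rectangle of length $2l$ and width $2h$. Suppose that $u\le M_1$ on the two sides of length $2l$, and that $u\le M_1+M_2$ on the two ends, where $M_2\ge0$. Then

$$u\le M_1+3M_2\,e^{-\pi l/(2h)}\quad\text{on the segment midway between the ends.} \tag{3.3}$$

Indeed, comparison with a half-strip shows that each end has harmonic measure at most $\frac4\pi\arctan e^{-\pi l/(2h)}$ there.

The next theorem makes the heuristic of Section 1 precise.

**Theorem 3.2.** *Let $a>0$, $0<\gamma<\pi a$ and $C_1\ge1$. There are constants $L_0$ and $C$, depending only on these numbers, with the following property. Let $L\ge L_0$ and $1\le\Lambda\le2\log L$, and let $P$ be a polynomial in $1/t$ that satisfies:*

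**(i)** *$\log|P(t)|\le e^{\sqrt{\gamma L}}$ for $|t|\ge1$.*

**(ii)** *Whenever $|t_0|\le4L$ and $y:=|\operatorname{Im}t_0|\ge C_1\log L$, the disc $|t-t_0|\le5$ contains $J\ge e^{ay}$ points at which $\log|P|\le C_1y$, and whose imaginary parts differ pairwise by at least $e^{-\Lambda}/J$.*

*Then, with $H=L^{2/3}$,*

$$\log|P(t)|\le CH\quad\text{if }|\operatorname{Re}t|\ge L\text{ or }|\operatorname{Im}t|\ge H, \tag{3.4}$$

$$\log|P(2L)|\le C\Lambda\log L. \tag{3.5}$$

The proof uses only function theory and is given in Appendix A.

## 4. A periodic model problem

Consider $T(t)=I-\sin(t)K$ in either of two cases. In both, $K$ is self-adjoint with $\|K\|\le1/2$, and $g$ is rescaled to unit norm.

**(M1)** $d\in\{1,2\}$, and $(\Delta+\sin\mu)u=1$ on $(0,1)^d$ with zero Dirichlet data. Here $K=(-\Delta)^{-1}$ on $L^2$ and $g=-K1$.

**(M2)** $d>0$, $K=\frac12\operatorname{diag}(j^{-2/d})$ on $\ell^2$, and $g=(1/j)_{j\ge1}$.

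These problems satisfy (1.3). For every real $\mu$, the condition number of $T(\mu)$ is at most $3$ and $\vartheta(\mu)=1$.

**Theorem 4.1.** *Consider (M1) or (M2), and let $0<\gamma<\pi d/2$. If $\mu$ is sufficiently large and $k\le e^{\sqrt{\gamma\mu}}$, then every $v\in\mathcal K_k$ satisfies*

$$\|v_0\|\le\frac2\mu\,\|\mathbf c-(\mu\mathbf B-I)v\|. \tag{4.1}$$

*In particular, $\|\tilde x_k(\mu)-x(\mu)\|\ge(1-3/\mu)\|x(\mu)\|$. For each fixed $\varepsilon\in(0,1)$, the first step $k_\varepsilon(\mu)$ with relative error at most $\varepsilon$ satisfies*

$$\lim_{\mu\to\infty}\frac{\log k_\varepsilon(\mu)}{\sqrt\mu}=\sqrt{\frac{\pi d}2}. \tag{4.2}$$

*Proof. Step 1: eigenvalues.* For large $Y$, the interval $[Y,2Y]$ contains $J$ eigenvalues $\lambda$ of $K^{-1}$, with unit eigenvectors $w_\lambda$, such that

$$J\ge\frac{cY^{d/2}}{\log Y},\qquad|\lambda-\lambda'|\ge cY^{1-d/2}\ \ (\lambda\ne\lambda'),\qquad|\langle g,w_\lambda\rangle|\ge Y^{-C}. \tag{4.3}$$

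This is clear for (M2). For (M1) with $d=1$, take $\lambda=\pi^2j^2$ with $j$ odd.

For (M1) with $d=2$, take $\lambda=2\pi^2p$ with $p\equiv1\pmod4$ prime. By Fermat's two-square theorem, $2p=j^2+l^2$ with $j,l$ odd. The eigenfunction $2\sin(j\pi s_1)\sin(l\pi s_2)$ has integral $8/(\pi^2jl)$. The prime number theorem for arithmetic progressions gives the required count.

*Step 2: a bound for $P$.* Choose $a<d/2$, $\gamma'<\pi a$ and $\delta\in(0,1/2)$ with $(1-2\delta)\gamma'>\gamma$. Put $L=(1-2\delta)\mu$, and let $P\in\mathcal P_k$ have $N(P)=1$. By (2.2), for large $\mu$,

$$\log\big(|P(t)|+\|X(t)\|\big)\le e^{\sqrt{\gamma'L}}\qquad(|t|\ge1). \tag{4.4}$$

This gives hypothesis (i) of Theorem 3.2, with $\gamma'$ in place of $\gamma$.

Given $t_0$ as in (ii), apply (4.3) with $Y=\cosh y$. For a suitable integer $n$ and sign, the $J$ points

$$t_\lambda=\pi/2+2\pi n\pm i\operatorname{arccosh}\lambda$$

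lie within $\sqrt{\pi^2+1}<5$ of $t_0$. Their imaginary parts differ by at least $cY^{-d/2}\ge c/(Jy)\ge L^{-2}/J$.

Since $\sin t_\lambda=\lambda$, we have $\langle T(t_\lambda)X(t_\lambda),w_\lambda\rangle=0$. Hence

$$|P(t_\lambda)|\,|\langle g,w_\lambda\rangle|\le\|G(t_\lambda)\|\le CLe^y.$$

So (ii) holds with $\Lambda=2\log L$ and a sufficiently large fixed $C_1$. We conclude that (3.4) holds.

*Step 3: a bound for $X$.* Let $L'=\pi\lceil L/\pi\rceil$. On the lines $\operatorname{Re}t\in\pi\mathbb Z$, the number $\sin t$ is purely imaginary. There $\|T(t)^{-1}\|\le1$, and so $\|X\|\le|P|+\|G\|$. By (3.4) and (2.1), $\log\|X\|\le CH$ on the segments

$$\operatorname{Re}t=\pm L',\ \ |\operatorname{Im}t|\le3H,\qquad\text{and}\qquad\operatorname{Re}t\in\pi\mathbb Z\cap[-L',L'],\ \ H\le|\operatorname{Im}t|\le3H.$$

Apply (3.3) to the subharmonic function $\log\|X\|$ between neighbouring segments of the second kind, with $l=H$ and $h=\pi/2$. By (4.4), the ends contribute at most $3e^{\sqrt{\gamma'L}-H}\le1$.

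Thus $\|X\|\le e^{CH}$ on the boundary of the rectangle $|\operatorname{Re}t|\le L'$, $|\operatorname{Im}t|\le2H$. This rectangle lies in $|t|\le(1-\delta)\mu$. The maximum principle and Cauchy's estimate give

$$\|X_i\|\le e^{CH}(1-\delta)^i\mu^i.$$

*Step 4: conclusion.* Use the last bound for $i>\mu$, and the Cauchy–Schwarz inequality with $N(P)=1$ for $i\le\mu$:

$$\Big\|\sum_{i=1}^kX_i\mu^{-i}\Big\|\le\Big(\sum_{1\le i\le\mu}\frac{i!^2}{\mu^{2i}}\Big)^{1/2}+\frac{e^{CH}(1-\delta)^\mu}{\delta}\le\frac2\mu .$$

Here the sum under the root is at most $\mu^{-2}+4\mu^{-3}$, because $i!\mu^{-i}$ is nonincreasing for $i\le\mu$. Homogeneity and Lemma 2.1 give (4.1).

Since $\|r_k(\mu)\|\le1$ and $\|x(\mu)\|\ge2/3$, the error bound follows. Together with Theorem 3.1 for $L=\mu$, it proves (4.2). ∎

The delay is not caused by a lack of good vectors in the search space. From $x(t)=\sum_j\sin^j(t)K^jg$ we see that the first blocks of vectors in $\mathcal K_k$ fill out $\operatorname{span}\{g,\dots,K^{k-1}g\}$. This space contains $x(\mu)$ up to an error $2^{1-k}$, for every real $\mu$. But below the threshold, (4.1) forces a vector with an accurate first block to have a residual of order at least $\mu$, so the minimization rejects it.

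## 5. The Helmholtz equation

The equation in [5, Section 6] is $A(\mu)u=b$ in $\Omega$, with $u=0$ on $\partial\Omega$, where

$$A(t)=\Delta+W(t),\quad W(t)=t\big(1+t\kappa(s)\big)^2+\sin(t)\beta(s),\quad\beta(s)=\sin(2\pi s_1),\quad b(s)=e^{-\alpha s_1^2}. \tag{5.1}$$

We allow any real $\alpha$ and any bounded measurable $\kappa\ge1/2$, which includes the coefficient used there. We assume that $\Omega\subset\mathbb R^2$ is a bounded domain that coincides with a half-plane near some boundary point $s^*$ with $\beta(s^*)\ne0$. Every polygon qualifies.

On $L^2(\Omega)$ we have $T(t)=I-KW(t)$ with $K=(-\Delta)^{-1}$. Comparison with a square containing $\Omega$ gives $\sigma_j(K)\le C/j$, so (1.3) holds with $d=2$ and $m=3$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for problem (5.1) and all sufficiently large $\mu$,*

$$\|r_k(\mu)\|\ge\mu^{-C}\qquad\text{for all }k\le e^{\sqrt\mu/4}.$$

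The eigenvalues are no longer explicit. We use instead the wave that the boundary emits near $s^*$. Its direction reverses when $\sin t$ crosses the real axis, and this forces $P$ to take moderate values nearby. Two lemmas are needed.

**Lemma 5.2.** *For nonreal $z$ with $|z|\ge1$, we have $\|(\Delta+z\beta)^{-1}\|\le C|z|^{1/2}/|\operatorname{Im}z|$.*

*Proof.* Let $u\in H_0^1$ satisfy $(\Delta+z\beta)u=f\in L^2$, and put $E=|z|\,\|f\|\,\|u\|/|\operatorname{Im}z|$. Test the equation with $u$, multiply by $\bar z$ and take imaginary parts. This gives $\|\nabla u\|^2\le E$. Testing with $\beta u$ and using Poincaré's inequality gives $|z|\,\|\beta u\|^2\le CE$.

Now $1=2\beta^2+\frac1{2\pi}\partial_1(\beta\cos2\pi s_1)$. Multiplying by $|u|^2$ and integrating by parts yields

$$\|u\|^2\le2\|\beta u\|^2+\pi^{-1}\|\beta u\|\,\|\nabla u\|\le CE|z|^{-1/2}.$$

This is the stated estimate. Invertibility follows from the Fredholm alternative. ∎

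Call a point $t_*$ *admissible* if

$$|t_*|\le5L,\qquad\operatorname{Re}t_*\in\pi/2+\pi\mathbb Z,\qquad\omega^2:=\beta(s^*)\sin t_*\ge L^{20}.$$

Take $\omega>0$ and put $\rho=\omega^{-1/10}$. Let $\xi$ be $\omega(s-s^*)$, rotated so that $\Omega$ is locally $\{\xi_2>0\}$. Define the linear functional

$$\ell(u)=\frac{\omega^2}{b(s^*)}\int_{(0,1)^2}u\,d\xi,\qquad\|\ell\|\le C\omega^3,$$

and the constants $c_\pm=\int_0^1(1-e^{\pm i\tau})\,d\tau$. They satisfy $c_+\ne c_-$ and $|c_\pm|<1/2$.

**Lemma 5.3.** *Let $t_*$ be admissible, $|t-t_*|\le\rho$ and $|\operatorname{Re}(t-t_*)|\ge\rho^2$. Then, uniformly as $L\to\infty$,*

$$\|T(t)^{-1}\|\le C\omega^2,\qquad\ell(x(t))=c_\pm+o(1),$$

*with opposite signs on the two sides of the line $\operatorname{Re}t=\operatorname{Re}t_*$.*

*Proof.* Write $\sin t=(1+\zeta)\sin t_*$. Then $|\zeta|\le C\rho$, and

$$\operatorname{Im}\zeta=-\sin\big(\operatorname{Re}(t-t_*)\big)\,\frac{\sinh(\operatorname{Im}t)}{\cosh(\operatorname{Im}t_*)}.$$

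So $|\operatorname{Im}\zeta|\ge\rho^2/2$, with opposite signs on the two sides.

Lemma 5.2 gives $\|(\Delta+\sin(t)\beta)^{-1}\|\le C\omega^{-4/5}$. The polynomial part of $W(t)$ is bounded by $CL^3\le\omega^{1/2}$. A Neumann series then gives $\|A(t)^{-1}\|\le1$. The first claim follows from $T^{-1}=I-A^{-1}W$.

On the half-disc $\mathcal D=\{|\xi|<R,\ \xi_2>0\}$ with $R=\omega^{1/2}$, the function $U=\omega^2x(t)/b(s^*)$ satisfies

$$\Delta_\xi U+QU=1+O(\omega^{-1/2}),\qquad Q=1+\zeta+O(\omega^{-1/2}).$$

Here $|Q|\le2$, the function $\operatorname{Im}Q$ has constant sign, and $|\operatorname{Im}Q|\ge\varepsilon:=\rho^2/4$.

Let $\nu^2=1+\zeta$ with $\operatorname{Im}\nu>0$, and let $U_0=(1-e^{i\nu\xi_2})/\nu^2$. The difference $Z=U-U_0$ vanishes on $\xi_2=0$ and satisfies $\Delta_\xi Z+QZ=f$ with $|f|\le C\omega^{-1/2}$.

We estimate $Z$ with an exponential weight, in the manner of Agmon [1]. Put $\phi=e^{-\varepsilon|\xi|/16}-e^{-\varepsilon R/16}$. With norms in $L^2(\mathcal D)$, set

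$$n_0=\|\phi Z\|,\qquad n_1=\|\phi\nabla Z\|,\qquad n_2=\|Z\nabla\phi\|.$$

Testing with $\phi^2Z$ and taking real and imaginary parts gives

$$n_1^2\le2n_0^2+2n_1n_2+\|\phi f\|n_0,\qquad\varepsilon n_0^2\le2n_1n_2+\|\phi f\|n_0. \tag{5.2}$$

We claim that

$$n_0\le\max\big\{e^{-\varepsilon R/16}\|Z\|,\ 2\|\phi f\|/\varepsilon\big\}. \tag{5.3}$$

Otherwise $\|\phi f\|<\varepsilon n_0/2$. Also $n_2\le\varepsilon n_0/8$, since $|\nabla\phi|=\frac\varepsilon{16}(\phi+e^{-\varepsilon R/16})$. The first inequality in (5.2) then gives $n_1\le2n_0$, and the second gives $\varepsilon n_0^2<\varepsilon n_0^2$. This proves (5.3).

We have $\|Z\|\le C\omega^3$, $\varepsilon R=\omega^{3/10}/4$ and $\|\phi f\|\le C\omega^{-1/2}/\varepsilon$. Hence $n_0=O(\omega^{-1/10})$, and $Z\to0$ in $L^2((0,1)^2)$. Finally, $\nu\to\pm1$ according to the sign of $\operatorname{Im}\zeta$, so the integral of $U_0$ over $(0,1)^2$ tends to $c_\pm$. ∎

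*Proof of Theorem 5.1.* Let $L=\mu/2$, and let $P\in\mathcal P_k$ have $N(P)=1$. By (2.2), for large $\mu$,

$$\log\big(|P(t)|+\|X(t)\|\big)\le e^{\sqrt{L/7}}\qquad(|t|\ge1). \tag{5.4}$$

We first show that, for every admissible $t_*$, the disc $|t-t_*|\le\rho$ contains a point with $|P|\le\omega^{10}$. Suppose not. Then $\Phi=\ell(X)/P$ is analytic on the disc, and $\log|\Phi|\le e^{\sqrt{L/7}}$ there.

By (2.1), $\|G\|\le\omega^3$ on the disc. Outside the strip $|\operatorname{Re}(t-t_*)|<\rho^2$, Lemma 5.3 therefore gives

$$\Phi=\ell(x)+\frac{\ell(T^{-1}G)}{P}=c_\pm+o(1),$$

and in particular $|\Phi|\le1$. Inside the strip, apply (3.3) with $h=\rho^2$ and $l=\rho/4$. Since $1/\rho\ge L$, we obtain

$$\log|\Phi(t)|\le3e^{\sqrt{L/7}-\pi L/8}\le1\qquad(|t-t_*|\le\rho/2).$$

Cauchy's estimate now gives $\Phi(t_*+\rho^2)-\Phi(t_*-\rho^2)=O(\rho)$. This contradicts $c_+\ne c_-$.

We apply Theorem 3.2 with $a=1/21$, $\gamma=1/7$, $C_1=21$ and $\Lambda=1$. Hypothesis (i) follows from (5.4). Given $t_0$ as in (ii), choose a vertical line within distance $\pi$ of $t_0$ on which $\beta(s^*)\sin t>0$. On it, in the same half-plane as $t_0$, take $J=\lceil e^{y/21}\rceil$ points with spacing $1/J$ and $|\operatorname{Im}t|\in[y,y+1]$.

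These points are admissible, and their radii satisfy $\rho\le Ce^{-y/20}\le1/(4J)$. The points just found in their discs lie within distance $5$ of $t_0$, and their imaginary parts differ by at least $1/(2J)$. At each of them, $\log|P|\le10\log\omega\le21y$. So (ii) holds.

By (3.5), $|P(\mu)|\le\mu^CN(P)$ for all $P\in\mathcal P_k$, with an absolute constant $C$. Lemma 2.1 completes the proof. ∎

**Corollary 5.4.** *Consider (5.1), with $C$ as in Theorem 5.1. For $\mu$ outside a set of finite measure and $e^{-\mu}\le\varepsilon<\mu^{-C}$, the first $k$ with $\|r_k(\mu)\|\le\varepsilon$ satisfies*

$$e^{\sqrt\mu/4}<k\le e^{(\sqrt\pi+o(1))\sqrt\mu}.$$

*Proof.* For large real $\mu$ we have $\partial_\mu W\ge1$. By the min–max principle, each eigenvalue of the self-adjoint operator $A(\mu)$ increases at rate at least one. On $[n,n+1]$, only $O(n^3)$ of them can exceed $-1$. Hence $\|A(\mu)^{-1}\|\le e^{n/2}$ outside a subset of measure $O(n^3e^{-n/2})$. So $\vartheta(\mu)\le\mu$ outside a set of finite measure. Now apply Theorems 3.1 and 5.1. ∎

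**Remark 5.5 (finite elements).** A conforming Galerkin discretization of (M1) or (5.1) replaces $K$ by an operator $K_h$ with $0\le K_h\le K$. So Theorem 3.1 holds uniformly in the mesh.

As the spaces become dense in $H_0^1$, each Taylor coefficient $x_j$ converges. The lower bounds were obtained as inequalities between a seminorm and the norm $N$ on the finite-dimensional space $\mathcal P_k$. For each large $\mu$ they therefore persist, up to a factor two, on all sufficiently fine meshes. On quasi-uniform meshes, using the Euclidean norm of nodal values instead of the $L^2$ norm changes only constants. We claim no lower bound for one fixed mesh as $\mu\to\infty$.

## 6. Conclusion and outlook

For uniformly well-conditioned problems in the class (1.3), the worst-case iteration count of infinite GMRES at fixed accuracy is $\exp\big((1+o(1))\sqrt{\pi d\mu/2}\big)$. It is attained by a coercive equation whose solution is periodic in $\mu$. On that problem, quadrupling the parameter range roughly squares the number of iterations. Root-exponential growth also occurs for the Helmholtz equation of [5].

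The results are asymptotic, and the constants $L_0$ and $C$ produced by the proofs are large. For the Helmholtz equation, the lower bound concerns the GMRES residual rather than the error, and a gap remains between the constants $1/4$ and $\sqrt\pi$. We have not determined the error of the reweighted variants [2, 4, 6], or the best use of several expansion points.

## Appendix A. Proof of Theorem 3.2

We begin with a local estimate. It uses the Poisson–Jensen formula and Harnack's inequality [8].

**Lemma A.1.** *Let $\Phi$ be analytic near $|t|\le20$, with $\log|\Phi|\le M$ there and $M>0$. Suppose $|\Phi|\le1$ at $J\ge M$ points of $|t|\le5$ whose imaginary parts differ pairwise by at least $\sigma=e^{-\Lambda}/J$, where $\Lambda\ge1$. Then*

$$\log|\Phi(0)|\le\Big(1-\frac1{15\Lambda}\Big)M.$$

*Proof.* We may assume $\Phi(0)\ne0$. Let $v=M-\log|\Phi|\ge0$, and let $z_1,\dots,z_n$ be the zeros of $\Phi$ in $|t|\le10$, with multiplicity. The Green function $\mathcal G$ of the disc $|t|<20$ satisfies

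$$\mathcal G(0,z_l)\ge\log2,\qquad\mathcal G(t,z_l)\le\log\frac{40}{|t-z_l|}.$$

By the Poisson–Jensen formula, $v-\sum_l\mathcal G(\cdot,z_l)$ is nonnegative and harmonic in $|t|<10$. Hence $n\le v(0)/\log2$, and Harnack's inequality gives

$$v(t)\le3v(0)+\sum_{l=1}^n\log\frac{40}{|t-z_l|}\qquad(|t|\le5). \tag{A.1}$$

If $n>J/2$, then $v(0)\ge\frac12M\log2$, and we are done.

Otherwise, note that each zero is at distance less than $\sigma/2$ from at most one of the given points. So $J'\ge J/2$ of the points are at distance at least $\sigma/2$ from all the $z_l$. Among these, the $i$th nearest to a fixed $z_l$ is at distance at least $i\sigma/4$. For $i\ge2$ this holds because any $i$ of the points have diameter at least $(i-1)\sigma$.

The mean of $\log(40/|t-z_l|)$ over the $J'$ points is thus at most $\log\big(160e/(J'\sigma)\big)\le\Lambda+7$. Since $v\ge M$ at these points, averaging (A.1) gives

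$$M\le v(0)\Big(3+\frac{\Lambda+7}{\log2}\Big)\le15\Lambda\,v(0).\qquad∎$$

Now let $u=\log|P|$, and take $L$ large throughout. Consider a point $t_0$ with $|\operatorname{Re}t_0|\le3L$ and $y=|\operatorname{Im}t_0|\le H$. Suppose that

$$20\le\rho\le y-C_1\log L,\qquad0<M\le e^{a(y-\rho)},\qquad u\le M\ \text{ on }|t-t_0|\le\rho.$$

By (ii), Lemma A.1 applies to $e^{-2C_1y}P$ on every disc of radius $20$ inside this disc. Each round of applications reduces the radius by $20$ and multiplies the bound by $1-1/(15\Lambda)$. After $\lfloor\rho/20\rfloor\ge\rho/40$ rounds,

$$u(t_0)\le2C_1y+Me^{-\rho/(600\Lambda)}. \tag{A.2}$$

*Step 1: two horizontal segments.* By (i), we may use (A.2) with $y=H$, $\rho=H/2$ and $M=e^{\sqrt{\gamma L}}$. This gives

$$u\le3C_1H\quad\text{for }|\operatorname{Im}t|=H,\ |\operatorname{Re}t|\le3L. \tag{A.3}$$

*Step 2: moving outward.* Put $\delta=L^{1/4}$, $\rho=L^{1/3}$, $\xi_0=\sqrt{\gamma L}$ and $n=\lceil\xi_0/\delta\rceil$. For $0\le j\le n$ let

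$$\xi_j=\xi_0-j\delta,\qquad M_j=\max\{e^{\xi_j},\,6C_1H\}.$$

Starting from $p_0=1$, define for $j<n$

$$h_j=\frac{\xi_j}a+2\rho,\qquad l_j=\frac2\pi h_j(\delta+3),\qquad p_{j+1}=p_j+\rho+l_j.$$

Since $\sum_{j<n}\xi_j\le\xi_0^2/(2\delta)+\xi_0$, we have

$$p_n\le\frac{\gamma}{\pi a}L+O(L^{5/6})<L. \tag{A.4}$$

We show by induction that $u\le M_j$ outside the open rectangle

$$\mathcal R_j=\{|\operatorname{Re}t|<p_j,\ |\operatorname{Im}t|<H\}.$$

For $j=0$ this follows from (i). Assume it for some $j<n$. We have $h_j\le H$, $M_j\le e^{a(h_j-\rho)}$ and $\rho/(600\Lambda)\ge\delta+3$. So (A.2) gives

$$u\le2C_1H+M_je^{-\delta-3}\quad\text{for }p_j+\rho\le|\operatorname{Re}t|\le3L,\ \ h_j\le|\operatorname{Im}t|\le H.$$

Apply (3.3) to the two rectangles $|\operatorname{Re}t\mp p_{j+1}|\le l_j$, $|\operatorname{Im}t|\le h_j$. On their middle segments,

$$u\le2C_1H+4M_je^{-\delta-3}.$$

Together with (A.3), these two estimates give

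$$u\le3C_1H+\tfrac12M_je^{-\delta}\le M_{j+1}\quad\text{on }\partial\mathcal R_{j+1}.$$

The function $P$ is analytic outside $\mathcal R_{j+1}$, including at infinity. The maximum principle completes the induction. Since $M_n=6C_1H$, (A.4) proves (3.4).

*Step 3: the point $2L$.* Now put $\rho=600\Lambda\log L$ and $h=\rho+(C_1+1/a)\log L$. By (3.4), $u\le L$ for $\operatorname{Re}t\ge L$. So (A.2), with $M=L$, gives $u\le2C_1h+1$ on the segments $|\operatorname{Im}t|=h$, $|\operatorname{Re}t-2L|\le L/2$. By (3.3),

$$u(2L)\le2C_1h+1+3Le^{-\pi L/(4h)}\le C\Lambda\log L.$$

This is (3.5). ∎
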